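# The speed of rational learning with imperfect recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sandroni and Smorodinsky proved that, under absolute continuity, a learner who remembers the whole history weakly merges with the truth at the rate $1/\sqrt t$, with density one. We determine how much of the history may be forgotten. The learner recalls past outcomes independently of one another, with a probability $r_k$ that is nonincreasing in the age $k$ and tends to $\rho$. The belief and the truth are conditioned on the same recalled data. The rate $1/\sqrt t$ holds with density one for all absolutely continuous pairs if and only if $\rho>0$ and $\sum_k(r_k-\rho)^2<\infty$. Two outcomes suffice for necessity. Whenever $\rho>0$, we also give a formula for a guaranteed exponent of convergence, which is exact when the set of outcomes is countably infinite.

**Key words:** Rational learning, merging, speed of convergence, imperfect recall

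## 1. Introduction

When the true measure is absolutely continuous with respect to a belief, the forecasts of the belief become accurate as observations accumulate (Blackwell and Dubins (1962)). This fact underlies the theory of rational learning in games (Kalai and Lehrer (1993, 1994)). Sandroni and Smorodinsky (1999) found the speed: over any fixed horizon, the forecast error is almost surely $o(t^{-1/2})$ along a set of periods of density one.

Their theorem rests on the characterization of absolute continuity by Kabanov, Liptser and Shiryaev (1977), which implies that the squared errors are summable. Relative entropy gives explicit bounds on this sum (Solomonoff (1978), Gossner (2011)). Other work relaxes absolute continuity (Lehrer and Smorodinsky (1996)) or describes the sets of measures that one belief can learn (Noguchi (2015)). In all of these results information increases over time, so the evidence produced by a wrong forecast is available forever.

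We ask whether the speed survives when the learner forgets. In each period he recalls the outcome of $k$ periods earlier with probability $r_k$, independently across $k$, where $r_k$ is nonincreasing with limit $\rho$. His forecast is compared with the one he would make from the same recollections if he knew the true measure. The theorem of Sandroni and Smorodinsky is the case $r_k\equiv1$. We prove three results.

1. If $\rho>0$ and $\sum_k(r_k-\rho)^2<\infty$, then absolute continuity still implies weak merging at the rate $t^{-1/2}$, with density one. The learner may thus lose any fraction less than one of his observations.
2. For every other nonincreasing sequence $(r_k)$ this conclusion fails. It fails even when the truth is a fair coin and the belief gives the truth prior weight $3/4$.
3. If $\rho>0$, absolute continuity implies weak merging with density one at every rate $t^{-v}$ with $0\le v<v^*$, where $v^*$ is given by a formula in $(r_k)$. With countably infinitely many outcomes, no exponent above $v^*$ is guaranteed.

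For instance, let $r_k=\rho+ck^{-\beta}$, with $\rho,c,\beta>0$. For $\beta>1/2$ the full speed is retained. For $\beta<1/2$ no polynomial rate is guaranteed, even with four outcomes. For $\beta=1/2$ the exponent $v^*$ varies continuously with $c$. In this last case we do not determine whether a finite set of outcomes allows a better exponent.

Limited memory has been studied with other questions in mind. Sharan, Kakade, Liang and Valiant (2018) and Park and Tu (2026) compare short-memory and full-memory forecasts under a single measure. Fudenberg, Lanzani and Strack (2026) study the long-run choices of agents who recall a random subset of their experiences. Pei (2020) shows that reputations can fail when buyers see a bounded sample of a seller's actions.

Section 2 explains the difficulty in an example. Sections 3 and 4 give the model and the notion of convergence. Section 5 relates our condition to a theorem of Kakutani. Section 6 states the results, and section 7 applies them to games. The proofs are collected in the appendix.

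## 2. Motivating example

Let the outcomes be $\pm1$, and let the truth be a fair coin. Suppose the learner recalls only the last outcome. His belief gives weight $1/2$ to the truth and weight $1/2$ to the theory that one fair toss is repeated forever. A single outcome says nothing about which theory is right. He therefore always predicts a repetition with probability $3/4$, and absolute continuity yields no merging at all.

Now suppose he recalls the last $m$ outcomes, and each older one with probability $\rho>0$. Let the rival theory say that each outcome is slightly biased toward the product of the preceding $m$. In every period he knows the direction of the alleged bias, so the rival theory distorts his forecast. Much later, he recalls both that direction and the outcome that tested it only with probability $\rho^{m+1}$.

Thus an error may be made every time while the evidence against it is rarely kept. For fixed $m$ the discrepancy is a constant factor. Our results identify when it is bounded in general, and what it costs when it is not.

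## 3. The basic set-up

Let $\Sigma$ be a finite or countable set with at least two elements. Let $\mu$ (the true measure) and $\tilde\mu$ (the belief) be laws for a sequence $X_0,X_1,\dots$ in $\Sigma$. We write $\mu\ll\tilde\mu$ for absolute continuity. Intervals are intervals of integers. For a finite set $B$ of periods, $X_B=(X_s)_{s\in B}$, and $\mu_B$ is its law under $\mu$.

A *forgetting curve* is a sequence $1\ge r_1\ge r_2\ge\dots\ge0$. Its limit is denoted by $\rho$. Let $P$ be the law of a random set of positive integers that contains each $k$ independently with probability $r_k$.

**Definition 1.** *Let the outcomes have law $\mu$. A memory with curve $r$ is a stationary sequence of random sets $A_0,A_1,\dots$ such that each $A_t$ has law $P$ and is independent of $X_{[0,t)}$.*

The set $A_t$ lists the ages recalled in period $t$. The learner knows $t$, the dates
$$B_t=\{t-k: k\in A_t,\ k\le t\},$$
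and the outcomes at those dates.

The definition covers a learner who draws a fresh sample in every period. It also covers permanent forgetting. For that, take i.i.d. lifetimes $\tau_s$, $s\in\mathbb Z$, independent of the outcomes, with $\Pr(\tau_s\ge k)=r_k$, and put $A_t=\{k:\tau_{t-k}\ge k\}$.

## 4. Notions of convergence

Let $\|\cdot\|$ denote total variation distance, the largest difference between the probabilities of an event. For $B\subseteq[0,t)$, define
$$d_l(t,B)=\big\|\mu(X_{[t,t+l)}\in\cdot\mid X_B)-\tilde\mu(X_{[t,t+l)}\in\cdot\mid X_B)\big\|,\qquad d_l(t)=d_l(t,B_t).$$
These are almost surely well defined when $\mu\ll\tilde\mu$.

A sequence $a_t$ *tends to zero with density one* if $\#\{t<T:|a_t|>\varepsilon\}=o(T)$ for each $\varepsilon>0$. A set $L$ of periods has *upper density one* if $\limsup_T\#(L\cap[0,T))/T=1$.

**Definition 2.** *The measures weakly merge with density one at the rate $t^{-v}$ if, for each $l$, almost surely $t^vd_l(t)$ tends to zero with density one. When $v=1/2$ we call the merging fast.*

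With perfect recall, these are the notions of Sandroni and Smorodinsky (1999).

## 5. A characterization of stable recall

**Definition 3.** *A forgetting curve is stable if $\rho>0$ and $\sum_k(r_k-\rho)^2<\infty$.*

Assume $\rho>0$ in this section. For $0\le n\le\infty$, define $P^n$ like $P$, with probabilities $r_{k+n}$ in place of $r_k$, where $r_\infty=\rho$. It describes what is recalled of the same dates $n$ periods later. On the ages $1,\dots,m$, the density of $P$ with respect to $P^n$ is
$$\Lambda_{m,n}(A)=\prod_{k\le m,\ k\in A}\frac{r_k}{r_{k+n}}\ \prod_{k\le m,\ k\notin A}\frac{1-r_k}{1-r_{k+n}},$$
with $0/0=1$. This function is nondecreasing in the set $A$.

Stability means that $P\ll P^\infty$, by the theorem of Kakutani (1948). We use that theorem in the following form. Put
$$\chi=\prod_{k\ge1}\Big(1+\frac{(r_k-\rho)^2}{\rho(1-\rho)}\Big),$$
with $\chi=1$ if $\rho=1$.

**Proposition 1.** *Let $\rho>0$. If the curve is stable, then $E_P\Lambda_{m,\infty}\le\chi<\infty$ for all $m$, and $\sup_m\Lambda_{m,\infty}<\infty$ $P$-almost surely. Otherwise $\Lambda_{m,\infty}\to\infty$ in $P$-probability.*

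*Proof:* The case $\rho=1$ is trivial. For $\rho<1$, the factors of $\Lambda_{m,\infty}$ are independent under $P$, and their means are the factors of $\chi$. So $\Lambda_{m,\infty}$ is a submartingale, and Doob's inequality gives the first claim. The second follows from
$$E_P\Lambda_{m,\infty}^{-1/2}=\prod_{k\le m}\Big(\sqrt{r_k\rho}+\sqrt{(1-r_k)(1-\rho)}\Big)\le\prod_{k\le m}\Big(1-\tfrac12(r_k-\rho)^2\Big).\qquad q.e.d.$$

To measure departures from stability, let $\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, and set
$$J_t(n)=E_P\log\Lambda_{t,n}=\sum_{k=1}^t\mathrm{kl}(r_k,r_{k+n}).$$
This is nondecreasing in $t$ and in $n$, and $J_t(0)=0$. Define
$$N_t=\sum_{n=0}^{t-1}e^{-J_t(n)},\qquad v^*=\frac12\liminf_{t\to\infty}\frac{\log N_t}{\log t}\in\Big[0,\frac12\Big].$$
The number $N_t$ plays the role of an effective sample size. It equals $t$ under perfect recall.

## 6. Main results

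Propositions 2 and 3 together identify the curves for which absolute continuity implies fast merging.

**Proposition 2.** *Suppose the forgetting curve is stable and $\mu\ll\tilde\mu$. Then, for every memory with this curve, the measures weakly merge fast with density one.*

*If moreover $\tilde\mu\ge\alpha\mu$ for some $\alpha>0$, then for all $T$ and $l$,*
$$\frac1T\sum_{t<T}E\,d_l(t)\le\sqrt{\frac{\chi\,l\log(1/\alpha)}{\rho^{\,l}\,T}}.$$

*Proof:* In the appendix.

**Proposition 3.** *Suppose the curve is not stable, and let $\mu$ be fair coin tossing on two outcomes. There is a belief $\tilde\mu\ge\frac34\mu$ such that, for every memory with this curve, almost surely $\sqrt t\,d_1(t)\to\infty$ along a set of periods of upper density one.*

*Proof:* In the appendix.

**Corollary 1.** *Fix $\Sigma$ and a forgetting curve. Absolute continuity implies fast weak merging with density one, for all pairs of measures, if and only if the curve is stable.*

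The next two propositions describe the speed that remains without stability.

**Proposition 4.** *Suppose $\rho>0$ and $\mu\ll\tilde\mu$. For every memory with this curve and every $0\le v<v^*$, the measures weakly merge with density one at the rate $t^{-v}$.*

*Proof:* In the appendix.

**Proposition 5.** *Suppose $\rho>0$ and $\Sigma$ is countably infinite. There are measures with $\tilde\mu\ge\frac34\mu$ such that, for every memory with this curve and every $v>v^*$, almost surely $t^vd_1(t)\to\infty$ along a set of periods of upper density one.*

*Proof:* In the appendix.

The loss of speed can be severe with finitely many outcomes as well.

**Proposition 6.** *Let $r_k=\rho+ck^{-\beta}$, where $\rho,c>0$, $\rho+c\le1$ and $0<\beta<1/2$. There are measures on four outcomes, with $\tilde\mu\ge\frac34\mu$, such that, for every memory with this curve and every $v>0$, almost surely $t^vd_1(t)\to\infty$ along a set of periods of upper density one.*

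*Proof:* In the appendix.

The learner in Proposition 6 recalls more than a learner with the constant curve $\rho$, who merges fast. There is no conflict, because the true forecast also uses the additional recollections.

The following examples show what the results give for particular curves.

**Example 1.** *No curve allows an exponent above $1/2$.*

Use Example 2 of Sandroni and Smorodinsky (1999). The truth is a fair coin, and under the belief the tosses are independent with bias of order $t^{-\gamma}$, where $\gamma>1/2$. Absolute continuity holds. Recall plays no role, and $d_1(t)$ is of order $t^{-\gamma}$.

**Example 2.** *The exponent can take any value in $(0,1/2)$.*

Let $r_k=\rho+c/\sqrt k$, with $\rho,c>0$ and $\rho+c\le1$, and put $\kappa=c^2/(2\rho(1-\rho))$. By Taylor's theorem, uniformly in $n$,
$$\mathrm{kl}(r_k,r_{k+n})=\kappa\big(k^{-1/2}-(k+n)^{-1/2}\big)^2+O(k^{-3/2}).$$
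The squares sum to $\log n+O(1)$ over $k\le n$, and to $O(1)$ over $k>n$. Hence $J_t(n)=\kappa\log n+O(1)$ for $1\le n\le t$, and
$$v^*=\max\Big\{0,\ \frac12-\frac{c^2}{4\rho(1-\rho)}\Big\}.$$

**Example 3.** *Every exponent below $1/2$ may be guaranteed while $1/2$ is not.*

Let $r_k=\rho+c/\sqrt{k\log(k+1)}$, with $0<\rho<1$ and $c>0$ small. This curve is not stable, so Proposition 3 applies. However, $J_t(n)\le J_t(\infty)=O(\log\log t)$, so $v^*=1/2$.

## 7. An application to rational learning in games

A finite game with payoffs in $[0,1]$ is played repeatedly, and $X_t$ is the action profile in period $t$. In each period, player $i$ draws a fresh private sample of the past profiles according to a curve $r^i$. The sampled ages are independent across players and independent of the past. Using only this sample and a belief $\tilde\mu^i$, he plays a myopic best reply to his forecast of the others' current actions. Any randomization is private and independent. Let $\mu$ be the resulting law of play.

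Let $g^i_t$ be the largest expected gain in the current period that player $i$ could obtain by changing his action, given his sample and the actual behavior of the others. His sampled ages are independent of the pair formed by the history and the others' current actions. The actual conditional law of those actions is therefore the one computed from $\mu$ in section 4. It follows that $g^i_t$ is at most twice his error $d_1(t)$.

Suppose that $\mu\ll\tilde\mu^i$ for all $i$. If every curve is stable, Proposition 2 shows that almost surely $\sqrt t\max_i g^i_t$ tends to zero with density one. Thus the best-reply conditions of the stage game, evaluated at the realized samples, are approached at the rate known for perfect recall. If the curves merely have positive limits, Proposition 4 gives the same conclusion for every nonnegative exponent below the smallest of the players' values of $v^*$.

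## 8. Appendix

The positive results compare the learner with an auxiliary observer who misses some outcomes but never forgets. The first lemma applies the entropy argument of Solomonoff (1978) and Gossner (2011) to that observer. Averaging a chain rule over random observation sets is a familiar device in information theory; see Montanari (2008).

Suppose $\rho>0$ and $\mu\ll\tilde\mu$, and fix $l$. Choose $a$ so that $G=\{d\mu/d\tilde\mu\le a\}$ has $\mu(G)>0$. Put
$$M_t=\mu(G\mid X_{[0,t)}),\qquad e_t(B)=E\big[M_t\,d_l(t,B)^2\big],\qquad C=l\rho^{-l}\log\frac a{\mu(G)^2}.$$
By Lévy's theorem, $M_t\to1$ almost surely on $G$. Since $\mu(G)\to1$ as $a\to\infty$, it suffices to prove almost sure statements on $G$. Let $p_t$ be the law of $B_t$.

**Lemma A.1.** *Let a random set $R$ contain the periods independently, each with probability at least $\rho$. Let $q_t$ be the law of $R_t=R\cap[0,t)$. Then*
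$$\sum_t\sum_Bq_t(B)e_t(B)\le C.\tag{1}$$
*Moreover, for every $\lambda>0$,*
$$\sum_tE\big[M_t\,d_l(t)^2\,\mathbf 1\{p_t(B_t)\le\lambda q_t(B_t)\}\big]\le C\lambda.\tag{2}$$

*Proof:* Let $\mu'=\mu(\cdot\mid G)$. Writing $D$ for relative entropy, set
$$F(B)=D(\mu'_B\|\mu_B)+D(\mu'_B\|\tilde\mu_B).$$
The function $F$ is nonnegative and nondecreasing in $B$. It is at most $\log(a/\mu(G)^2)$, because $\mu'\le\mu/\mu(G)$ and $\mu'\le a\tilde\mu/\mu(G)$.

As $d_l(t,B)$ is a function of $X_{[0,t)}$, we have $e_t(B)=\mu(G)E_{\mu'}d_l(t,B)^2$. Insert the forecast of $\mu'$ between those of $\mu$ and $\tilde\mu$. The triangle inequality, Pinsker's inequality $2\|\cdot\|^2\le D$, and the chain rule give
$$e_t(B)\le F(B\cup[t,t+l))-F(B).$$
The event $[t,t+l)\subseteq R$ is independent of $R_t$ and has probability at least $\rho^l$. Therefore
$$\rho^l\,E\,e_t(R_t)\le E\big[F(R_{t+l})-F(R_t)\big].$$
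The right side telescopes in each residue class modulo $l$, which proves (1).

Since $B_t$ is independent of $X_{[0,t)}$, the $t$-th term of (2) equals $\sum_Bp_t(B)\mathbf 1\{p_t(B)\le\lambda q_t(B)\}e_t(B)$. So (2) follows from (1). *q.e.d.*

**Proof of Proposition 2:** Let $R$ contain each period with probability $\rho$. Then $p_t(B_t)/q_t(B_t)=\Lambda_{t,\infty}(A_t)$. Put $\Lambda^*=\sup_m\Lambda_{m,\infty}$. By (2), almost surely on $G$, for every positive integer $\lambda$,
$$\sum_{t:\ \Lambda^*(A_t)\le\lambda}d_l(t)^2<\infty.$$
Fix $\varepsilon>0$. The periods with $\Lambda^*(A_t)\le\lambda$ and $\sqrt t\,d_l(t)>\varepsilon$ then have summable reciprocals, so they have density zero.

By Birkhoff's theorem, the periods with $\Lambda^*(A_t)>\lambda$ almost surely have a density $\phi_\lambda$, and $E\phi_\lambda=P(\Lambda^*>\lambda)$. By Proposition 1 and monotonicity in $\lambda$, $\phi_\lambda\to0$ almost surely. The upper density of $\{t:\sqrt t\,d_l(t)>\varepsilon\}$ is at most $\phi_\lambda$ for every $\lambda$, and hence is zero.

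If $\tilde\mu\ge\alpha\mu$, take $a=1/\alpha$, so that $\mu(G)=1$ and $M_t=1$. By Proposition 1, $\sum_Bp_t(B)^2/q_t(B)\le\chi$. The Cauchy–Schwarz inequality gives
$$\big(E\,d_l(t)\big)^2\le\Big(\sum_Bp_t(B)\sqrt{e_t(B)}\Big)^2\le\chi\sum_Bq_t(B)e_t(B).$$
Sum over $t<T$ using (1), and apply Cauchy–Schwarz once more. *q.e.d.*

**Lemma A.2.** *If $\rho>0$, there is a constant $C_\rho$ such that, for all $t$ and $n$,*
$$E_P\big(\log\Lambda_{t,n}-J_t(n)\big)^4\le C_\rho\big(1+J_t(n)\big)^2.$$

*Proof:* Each factor of $\Lambda_{t,n}$ lies in $[0,1/\rho]$. For real $x$ in this range, $x\log^2x$ and $x\log^4x$ are at most $c_\rho(x\log x-x+1)$, for some constant $c_\rho$. Evaluate these inequalities at the $k$-th factor and integrate with respect to $P^n$. This shows that the logarithm of that factor has second and fourth $P$-moments at most $c_\rho\,\mathrm{kl}(r_k,r_{k+n})$. By independence, the fourth central moment of the sum is at most $16c_\rho J_t(n)+3c_\rho^2J_t(n)^2$. *q.e.d.*

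**Proof of Proposition 4:** Choose $v'>v$ and $\eta>0$ with $2v'+3\eta<2v^*$. For large $T$, $N_T\ge T^{2v'+3\eta}$. Since $\sum_{n<T}1/(n+1)\le1+\log T$, there is then an $n<T$ with
$$(n+1)e^{-J_T(n)}\ge T^{2v'+2\eta}.$$
In particular, $J_T(n)\le\log T$. Put $\lambda=T^\eta e^{J_T(n)}$.

Divide $[0,T)$ into at most $2T/(n+1)$ intervals of length at most $n+1$. Consider one of them, with last period $u$. Let $R$ contain each $s<u$ with probability $r_{u-s}$, and each $s\ge u$ with probability one. For $t$ in this interval,
$$p_t(B_t)/q_t(B_t)=\Lambda_{t,u-t}(A_t),\qquad J_t(u-t)\le J_T(n).$$
By Lemma A.2, this ratio exceeds $\lambda$ with probability $O(1/\log^2T)$.

Apply (2) to each interval. The expected fraction of periods $t<T$ with $M_td_l(t)^2>T^{-2v'}$ is at most
$$O\Big(\frac1{\log^2T}\Big)+\frac{2C\lambda T^{2v'}}{n+1}\le O\Big(\frac1{\log^2T}\Big)+2CT^{-\eta}.$$
This is summable over $T=2^i$, so the fraction tends to zero almost surely along these $T$.

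On $G$ we eventually have $M_t\ge1/2$. Hence $t^vd_l(t)\le\sqrt2\,T^{v-v'}$ for all but $o(T)$ periods $t<T$. Every positive integer is within a factor two of the next power of two, so the result follows. *q.e.d.*

The three negative results are assembled from finite pieces in the same way. Let $j\ge3$. A *$j$-stage of size $T$ and gap $\delta$* is a pair of laws $\pi$ and $\pi'\ll\pi$ for $X_{[T,jT)}$ with the following property. Fix any $t\in[2T,jT)$. Draw the outcomes from $\pi$, draw $A$ independently from $P$, and put $B=\{t-k:k\in A\}\cap[T,t)$. Then, with probability at least $1-2^{-j}$,
$$Z_B:=\frac{\pi'_B(X_B)}{\pi_B(X_B)}\ge\frac12\quad\text{and}\quad\big\|\pi'(X_t\in\cdot\mid X_B)-\pi(X_t\in\cdot\mid X_B)\big\|\ge\delta.\tag{3}$$

**Lemma A.3.** *Let $v_j\ge0$. Suppose that for each $j\ge3$ there are $j$-stages of arbitrarily large size $T$ and gap $4^jT^{-v_j}$. Then there are measures with $\tilde\mu\ge\frac34\mu$ that have the following property. For every memory with the given curve, and every $v$ with $v\ge v_j$ for all large $j$, almost surely $t^vd_1(t)\to\infty$ along a set of upper density one. If each $\pi$ is fair coin tossing, so is $\mu$.*

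*Proof:* Choose stages $(\pi_j,\pi'_j)$ with sizes satisfying $T_{j+1}\ge jT_j$. Under both measures, the stages are independent and the remaining periods are independent fair tosses. In stage $j$, $\mu$ uses $\pi_j$ and $\tilde\mu$ uses $(1-2^{-j})\pi_j+2^{-j}\pi'_j$. Then
$$\tilde\mu\ge\prod_{j\ge3}(1-2^{-j})\,\mu\ge\tfrac34\mu.$$

Let $t\in[2T_j,jT_j)$. Outcomes outside stage $j$ affect neither forecast of $X_t$. When (3) holds, the posterior weight of $\pi_j'$ is
$$\frac{2^{-j}Z_B}{1-2^{-j}+2^{-j}Z_B}\ge2^{-j-1},$$
and so $t^{v_j}d_1(t)\ge2^{j-1}$.

By Markov's inequality, the probability that (3) fails in more than $T_j$ of these periods is at most $j2^{-j}$. By the Borel–Cantelli lemma, almost surely, for all large $j$, it holds in at least $(j-3)T_j$ of them. All these periods are among the first $jT_j$. *q.e.d.*

The next lemma generalizes the product of $m$ outcomes in section 2. It gives a function that can be estimated from current recollections far better than from what remains of them later.

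**Lemma A.4.** *Suppose the curve is not stable, and let $\eta>0$. There are an $m$ and a function*
$$K(x)=\sum_{S\subseteq[1,m]}c_S\prod_{k\in S}x_k\qquad\text{on }\{-1,1\}^m$$
*with the following properties.*

1. $\sum_Sc_S^2\rho^{|S|+1}\le\eta$.
2. *Let $K_A$ be the same sum restricted to $S\subseteq A$. If $x$ is uniform and $A$ is independent with law $P$, then $|K_A(x)|\ge1/\eta$ with probability at least $1-\eta$.*

*Proof:* If $\rho=0$, take $K\equiv1/\eta$. Otherwise $0<\rho<1$, and
$$\Lambda_{m,\infty}(A)=\prod_{k\le m}\Big(\frac{1-r_k}{1-\rho}+\frac{r_k-\rho}{\rho(1-\rho)}\mathbf 1\{k\in A\}\Big)=\sum_{S\subseteq A\cap[1,m]}w_S,$$
where all $w_S\ge0$ because $r_k\ge\rho$. Integrating with respect to $P^\infty$ gives $\sum_Sw_S\rho^{|S|}=1$.

Choose the $c_S$ independently, normal with mean zero and variance $\eta w_S/4$. By Markov's inequality, property 1 fails with probability at most $1/4$.

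Given $(A,x)$, the variable $K_A(x)$ is normal with mean zero and variance $\eta\Lambda_{m,\infty}(A)/4$. By Proposition 1, for large $m$ the joint probability that $|K_A(x)|<1/\eta$ is at most $\eta/4$. So property 2 also fails with probability at most $1/4$. Some choice of coefficients has both properties. *q.e.d.*

**Proof of Proposition 3:** Fix $j\ge3$. Choose $0<\eta\le4^{-j-1}$ with $\eta+4(e^{j\eta}-1)<2^{-j}$, and take $m$ and $K$ from Lemma A.4. In what follows $T\to\infty$. The implied constants may depend on $j$ and $K$, but not on $t$ or $B$.

Let $\pi$ be fair coin tossing with values $\pm1$. Put
$$\varepsilon=T^{-1/2},\qquad K_s=K(X_{s-1},\dots,X_{s-m}),\qquad W_u=\prod_{2T\le s<u}(1+\varepsilon X_sK_s).$$
For large $T$, $(W_u)$ is a positive $\pi$-martingale with mean one. Let $\pi'$ have density $W_{jT}$ with respect to $\pi$. Fix $t\in[2T,jT)$.

*Step 1: the forecasts differ.* For fixed $B$,
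$$Z_B=E_\pi[W_t\mid X_B],\qquad E_{\pi'}[X_t\mid X_B]=\varepsilon\,\frac{E_\pi[W_tK_t\mid X_B]}{E_\pi[W_t\mid X_B]}.$$
Uniformly in the outcomes, $W_t=W_{t-m}(1+O(\varepsilon))$. The variables $W_{t-m}$ and $K_t$ depend on disjoint sets of tosses, so they are independent given $X_B$. Hence
$$E_{\pi'}[X_t\mid X_B]=\varepsilon\big(K_A(X_{t-1},\dots,X_{t-m})+O(\varepsilon)\big).$$
The distance between the two forecasts is half the absolute value of this number. For large $T$, it is at least $\varepsilon/(4\eta)\ge4^jT^{-1/2}$ with probability at least $1-\eta$.

*Step 2: the recalled evidence is weak.* Now let $B$ be random. Let $X'$ agree with $X$ on $B$ and consist of new fair tosses elsewhere. Primes on $K_s$ and $W_t$ denote evaluation at $X'$. Then $EZ_B=1$ and $EZ_B^2=E[W_tW_t']$.

Given $B$ and both sequences before period $s$, the factor $(1+\varepsilon X_sK_s)(1+\varepsilon X'_sK'_s)$ has mean $1+\varepsilon^2U_s$, where
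$$U_s=\mathbf 1\{s\in B\}K_sK'_s.$$
Divide each factor by this mean, and call the product of the quotients $H$. Each quotient is $1+O(\varepsilon)$ and has conditional mean one. Thus $EH=1$ and $EH^2\le(1+O(\varepsilon^2))^{jT}=O(1)$. Also
$$W_tW_t'\le He^V,\qquad V=\varepsilon^2\sum_{2T\le s<t}U_s.$$

The triples $(\mathbf 1\{s\in B\},X_s,X'_s)$ are independent, and $U_s$ is a bounded function of those indexed by $[s-m,s]$. So $V=O(1)$ and $\operatorname{Var}V=O(1/T)$. The Cauchy–Schwarz inequality gives
$$EZ_B^2\le e^{EV}+O(T^{-1/2}).$$

By the orthogonality of distinct products of tosses,
$$EU_s=r_{t-s}\sum_Sc_S^2\prod_{k\in S}r_{t-s+k}.$$
As $t-s\to\infty$, this decreases to $\sum_Sc_S^2\rho^{|S|+1}\le\eta$. Hence $EV\le j\eta+o(1)$, uniformly in $t$. By Chebyshev's inequality,
$$\Pr(Z_B<1/2)\le4(e^{j\eta}-1)+o(1).$$

The two steps and the choice of $\eta$ give a $j$-stage with gap $4^jT^{-1/2}$ for all large $T$. Apply Lemma A.3 with $v_j=1/2$. *q.e.d.*

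**Proof of Proposition 5:** Fix $j\ge3$, and let $T\to\infty$ through values with $N_T\le T^{2v^*+1/j}$.

*Step 1: recall patterns that are common now and rare later.* For $1\le i\le j$, let $n_i$ be the least integer $n$ with $J_T(n)\ge(i/j)\log T$, if there is one. Let $\mathcal A$ be the family of sets $A\subseteq[1,T]$ such that
$$\Lambda_{T,n_i}(A)\ge T^{(i-1)/j}\quad\text{whenever }n_i\text{ exists}.$$
This family is closed under taking supersets. We regard $P$ and $P^n$ here as laws on subsets of $[1,T]$.

If the $i$-th condition fails, $\log\Lambda_{T,n_i}$ falls below its mean $J=J_T(n_i)$ by at least $J/j$. Since $J\ge(\log T)/j$, Lemma A.2 gives $P(\mathcal A)\to1$.

The probability $P^n(\mathcal A)$ is nonincreasing in $n$. Given $n$, put $i=\min\{j,\lfloor jJ_T(n)/\log T\rfloor\}$. If $i\ge1$, then $n_i\le n$, and Markov's inequality gives
$$P^n(\mathcal A)\le P^{n_i}(\mathcal A)\le T^{-(i-1)/j}.$$
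The resulting bound on $P^n(\mathcal A)$ is trivial for $i=0$. In all cases, therefore, $P^n(\mathcal A)\le T^{2/j}e^{-J_T(n)}+T^{1/j-1}$. It follows that
$$\sum_{n<jT}P^n(\mathcal A)\le j\sum_{n<T}P^n(\mathcal A)\le2jT^{2v^*+3/j}.\tag{4}$$

*Step 2: the stage.* We use the secret sharing scheme of Ito, Saito and Nishizeki (1987). For each $s\in[2T,jT)$, take independent fair signs $\sigma_s$ and $Y_{s,I}$, where $I$ ranges over the subsets of $[1,T]$ outside $\mathcal A$. Put $K_s=\prod_IY_{s,I}$.

The outcome of period $u\in[T,jT)$ lists all $Y_{s,I}$ with $s-u\in[1,T]\setminus I$, together with $\sigma_u$ if $u\ge2T$. It ranges over a finite set, which we identify with a subset of $\Sigma$. This defines $\pi$. Let $\pi'$ have density $\prod_s(1+\varepsilon\sigma_sK_s)$ with respect to $\pi$, where $\varepsilon=T^{-v^*-2/j}$.

Fix $t\in[2T,jT)$. For $2T\le s\le t$, let $I_s=\{k\in[1,T]:s-k\in B\}$, which has law $P^{t-s}$. If $I_s\in\mathcal A$, then $I_s$ is contained in no $I\notin\mathcal A$, so $X_B$ reveals every factor of $K_s$. If $I_s\notin\mathcal A$, then $X_B$ omits $Y_{s,I_s}$. Consequently,
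$$Z_B=\prod_{s\in B,\ s\ge2T,\ I_s\in\mathcal A}(1+\varepsilon\sigma_sK_s).$$
Let $\Gamma$ be the number of factors. Given $B$, the variable $Z_B$ has mean one and variance $(1+\varepsilon^2)^\Gamma-1$. By (4), $\varepsilon^2E\Gamma\le2jT^{-1/j}$. So $Z_B\to1$ in probability, uniformly in $t$.

With probability $P(\mathcal A)\to1$ we also have $I_t\in\mathcal A$. The conditional mean of $\sigma_t$ is then $\varepsilon K_t$ under $\pi'$ and zero under $\pi$. The forecasts differ by at least $\varepsilon/2$, which exceeds $4^jT^{-v^*-3/j}$ for large $T$. Apply Lemma A.3 with $v_j=v^*+3/j$. *q.e.d.*

**Proof of Proposition 6:** Here we use secret sharing by random linear codes; see Chen, Cramer, Goldwasser, de Haan and Vaikuntanathan (2007). Fix $j\ge3$, let $b$ be a large integer, and put $T=b^j$ and $h=\lfloor br_{3b}\rfloor$.

Given $y_1,\dots,y_b\in\mathbb F_2^h$, call $I\subseteq[1,b]$ *sufficient* if the first unit vector lies in the span of $\{y_i:i\in I\}$. Choose the $y_i$ independently and uniformly. A fixed $I$ is sufficient with probability at most $2^{|I|-h}$, by a union bound over linear combinations. It is insufficient with probability at most $2^{h-|I|}$, by a union bound over linear functionals.

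Let $I^+$ and $I^-$ contain each index independently with probabilities $r_{2b}$ and $r_{4b}$, respectively. Their expected sizes lie above and below $h$ by amounts of order $b^{1-\beta}$. By Hoeffding's inequality and averaging, we can fix the vectors so that
$$\Pr(I^+\text{ insufficient})+\Pr(I^-\text{ sufficient})\le\theta:=\exp(-c'b^{1-2\beta}),$$
where $c'>0$ does not depend on $b$.

Divide $[T,jT)$ into blocks of length $b$. Give each block an independent uniform vector $z\in\mathbb F_2^h$, and call $(-1)^{z_1}$ its key. If $s$ is the $i$-th period of the block, its outcome consists of the bit $\langle y_i,z\rangle$ and a sign $\sigma_s$.

Given all the vectors $z$, the signs are independent. They are fair for $s<2T$. For $s\ge2T$, the mean of $\sigma_s$ is $-\varepsilon K_s$ under $\pi$ and $+\varepsilon K_s$ under $\pi'$, where $K_s$ is the key of the preceding block and $\varepsilon=b^{-2}$.

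Group the bits of each block with the signs of the next block. The groups are independent under both laws. If the recalled positions in a block are insufficient, its key is a fair sign independent of its recalled bits. The recalled data of that group then have the same law under $\pi$ and $\pi'$. If the positions are sufficient, the key is known, and each recalled sign of the group contributes to $Z_B$ a factor of at least $(1-\varepsilon)/(1+\varepsilon)$.

Fix $t\in[2T,jT)$. Sufficiency is preserved by taking supersets. So, with probability at least $1-(jT+1)\theta$, both of the following hold:

- The recalled positions are sufficient in the block preceding that of $t$, whose ages are at most $2b$.
- They are insufficient in every block whose ages are all at least $4b$.

This probability tends to one as $b\to\infty$. On this event, for large $b$,
$$Z_B\ge\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{4b}\ge\frac12,$$
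and the forecasts of $\sigma_t$ differ by $\varepsilon=T^{-2/j}\ge4^jT^{-3/j}$. Apply Lemma A.3 with $v_j=3/j$. *q.e.d.*
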